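\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reweighted L1-Minimization under Gaussian Noise:\\ A Sharp Magnitude Threshold and a 4/3 Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted $\ell_1$-minimization is known to improve on the standard error bound when every nonzero entry of the signal exceeds a multiple of the norm of the noise. We determine how far this condition can be relaxed for an $m\times d$ Gaussian matrix, Gaussian noise of variance $\sigma^2$, and the usual noise parameter. The results are asymptotic: the sparsity $s$ lies polynomially between $\sqrt m$ and $m$, the dimension $d$ is polynomial in $m$, and the stability parameter is zero or polynomially small. The threshold is $\sigma\sqrt{2\log(d/s)}$. If all nonzero entries exceed it by a constant factor, every reweighted iterate has squared error $O(\sigma^2s)$, a logarithmic gain over the standard method. If they are a constant fraction of it, reweighting is harmful: it eventually multiplies the squared error by at least $4/3-o(1)$, and the damage sets in at iteration $\log^*d+O(1)$. In particular, iterating to the limit raises the worst-case squared error over sparse signals by a factor of at least $4/3-o(1)$.
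\end{abstract}

\section{Introduction}

In compressed sensing one observes $u=\Phi x+e$, where $\Phi$ is an $m\times d$ matrix, $e$ is noise, and $x\in\R^d$ is \emph{$s$-sparse}, that is, has at most $s$ nonzero entries. The standard reconstruction solves
\begin{equation*}\tag{$L_1$}
\min_{v\in\R^d}\|v\|_1\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e .
\end{equation*}
We call $v$ \emph{feasible} if it satisfies this constraint. Guarantees for $(L_1)$ usually rest on the following property.

\begin{definition}
The matrix $\Phi$ satisfies the restricted isometry condition with parameters $(n,\delta)$ if $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $n$-sparse $v$.
\end{definition}

If $\|e\|_2\le\e$ and the condition holds with parameters $(2s,\delta)$, then $(L_1)$ has error $O(\e)$ for $\delta<\sqrt2-1$ \cite{CRT,Can}, and in fact for $\delta<1/\sqrt2$ \cite{CZ}. The value $1/\sqrt2$ cannot be raised \cite{DG}.

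When the noise has independent $N(0,\sigma^2)$ entries, much smaller errors are possible. Let $\Phi$ have independent $N(0,1/m)$ entries, and suppose that $s/d\to0$ and $s\log d/m\to0$. Least squares on the true support then has squared error about $\sigma^2s$. If the support is unknown, the best possible worst-case squared error is $(2+o(1))\sigma^2s\log(d/s)$ \cite{SC}. These are the two benchmarks against which we measure the reweighted variant of $(L_1)$.

\section{Reweighted $\ell_1$-minimization}

Cand\`es, Wakin and Boyd \cite{CWB} proposed solving $(L_1)$ repeatedly, each time lowering the penalty on the entries that were large in the previous solution.

\bigskip
\noindent\textsc{Reweighted $\ell_1$-minimization}

\nopagebreak\noindent
\fbox{\parbox{0.96\linewidth}{
\textsc{Input:} measurements $u$, noise parameter $\e$, stability parameter $a\ge0$.

\textsc{Start:} let $x^1$ solve $(L_1)$.

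\textsc{Repeat:} for $k=1,2,\dots$, let $x^{k+1}$ solve
\[
\min_{v\in\R^d}\ \sum_{i=1}^d\frac{|v_i|}{|x^k_i|+a}\quad\text{subject to}\quad\|\Phi v-u\|_2\le\e .
\]}}
\bigskip

When $a=0$, entries that vanish in $x^k$ are held at zero. If a program has several solutions, we take the one of least Euclidean norm.

Needell \cite{Nee} gave the following guarantee for the noisy case, in the limit $a\to0$.

\begin{theorem}[Reweighted $\ell_1$, from \cite{Nee}]\label{needell}
Let $\Phi$ satisfy the restricted isometry condition with parameters $(2s,\delta)$, where $\delta<\sqrt2-1$, and put $\rho=\frac{\sqrt2\delta}{1-\delta}$ and $\alpha=\frac{2\sqrt{1+\delta}}{1-\delta}$. Let $\|e\|_2\le\e$, and let $x$ be $s$-sparse with smallest nonzero magnitude $\mu\ge\frac{4\alpha\e}{1-\rho}$. Then the limiting error is at most $\frac{2\alpha\e}{1+\rho}$.
\end{theorem}

The experiments in \cite{Nee} use Gaussian matrices, Gaussian noise and $\e^2=\sigma^2(m+2\sqrt{2m})$. They record the \emph{improvement factor} $\|x^k-x\|_2/\|x^1-x\|_2$ and find it well below one. In that setting Theorem~\ref{needell} requires $\mu\ge8\sigma\sqrt m$. We ask how small $\mu$ may really be, and whether the improvement factor can exceed one when $\mu$ is smaller still.

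Later work on this algorithm treats support identification under a similar magnitude condition \cite{AFP} and noiseless recovery thresholds \cite{DG,KXAH}. For penalized versions with a tuned parameter, reweighting attains the error of least squares on the true support when the entries are large enough \cite{Zha,FXZ}. There are also error bounds for all stationary points of mildly concave penalties \cite{LW}, but their curvature assumption fails for small $a$. The threshold $\sigma\sqrt{2\log(d/s)}$ that appears below is the known one for estimation at the rate $\sigma^2s$, and Ndaoud \cite{Nda} attains it by a form of iterative hard thresholding.

The earlier result closest in spirit to our lower bound is that of Zheng et al.\ \cite{ZMWWL}. Using message passing and the replica method, they find that tuned $\ell_1$ regularization beats tuned $\ell_p$ regularization, $p<1$, when the noise is large. We know of no earlier lower bound for the iterates of the algorithm above under Gaussian noise.

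\section{Main Results}

We use an asymptotic version of the experiment in \cite{Nee}.

\begin{definition}[Gaussian model]\label{model}
Fix $\gamma\in(0,1/4)$ and let $m\to\infty$ with
\[
m^{1/2+\gamma}\le s\le m^{1-\gamma},\qquad m\le d\le m^{1/\gamma}.
\]
The entries of $\Phi$ are $N(0,1/m)$, the entries of $e$ are $N(0,\sigma^2)$, and all are independent. The signal $x$ is deterministic. The algorithm uses $\e^2=\sigma^2(m+2\sqrt{2m})$ and the same $a\in[0,\sigma m^{-\gamma}]$ in every iteration. We write
\[
\tau=\sqrt{2\log(d/s)} .
\]
\end{definition}

Let $\log^*d$ be the number of times the logarithm must be applied to $d$ to reach a value at most $1$. Our main theorem concerns signals below the level $\sigma\tau$.

\begin{theorem}[Reweighted $\ell_1$, Weak Signals]\label{weak}
Assume the Gaussian model, and fix $0<r_0\le r<1$ and $\eta>0$. Let $x$ have $s$ nonzero entries, with magnitudes in $[r_0\sigma\tau,\,r\sigma\tau]$. There is a constant $C$, depending only on $\eta$, such that each of the following holds with probability tending to one, uniformly in $x$ and $k$.
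\begin{enumerate}
\item[(i)] If $1\le k\le\log^*d-C$, then
\[
(1-\eta)\|x\|_2^2\le\|x^k-x\|_2^2\le(1+\eta)\|x\|_2^2 .
\]
\item[(ii)] If $k\ge\log^*d+C$, then
\[
\Big(\frac43-\eta\Big)\|x\|_2^2\le\|x^k-x\|_2^2\le(2+\eta)\|x\|_2^2 .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.}

\textbf{1.} Part (i) includes the standard method, $k=1$. So the late iterates are worse than the solution of $(L_1)$, and also worse than the zero vector. Since (ii) is uniform in $k$, Fatou's lemma extends it to the limit of the iterates whenever that limit exists.

\textbf{2.} The number $4/3$ arises as follows. The constraint forces the reconstruction to explain an energy of about $\|x\|_2^2$. The true support cannot be detected, so this is done by columns whose correlation with the noise is about $\sigma\tau$. A coefficient $\theta\sigma\tau$ on such a column explains $(2\theta-\theta^2)\sigma^2\tau^2$ and adds $\theta^2\sigma^2\tau^2$ to the squared error. The standard method uses many columns with tiny $\theta$, at negligible cost. Reweighting acts as $\theta\mapsto(1-\kappa/\theta)_+$, whose positive fixed points below $1/2$ are repelling. At $\theta=1/2$ the added error is one third of the explained energy.

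\textbf{3.} A fixed number of iterations does not show the effect in the limit $m\to\infty$. At first there are about $\log d$ false entries per true entry, and each reweighting replaces this ratio by roughly its logarithm.

\medskip
Above the level $\sigma\tau$ the conclusion is reversed.

\begin{theorem}[Reweighted $\ell_1$, Strong Signals]\label{strong}
Assume the Gaussian model, and fix $r>1$ and $\eta>0$. Let $x$ have $s$ nonzero entries, with magnitudes at least $r\sigma\tau$. With probability tending to one, uniformly in $x$, we have $\|x^1-x\|_2=(1+o(1))\sigma\tau\sqrt s$ and
\[
\sup_{k\ge2}\|x^k-x\|_2\le\Big(\frac{2r}{r-1}+\eta\Big)\sigma\sqrt s .
\]
\end{theorem}

In this model, then, the condition $\mu\ge8\sigma\sqrt m$ of Theorem~\ref{needell} can be relaxed to $\mu\ge r\sigma\tau$ for any $r>1$, and for no $r<1$. For signals with entries $\pm r\sigma\tau$, the limiting improvement factor tends to zero if $r>1$ and is at least $2/\sqrt3-o(1)$ if $r<1$. The signals just below the threshold are also worst-case signals for $(L_1)$, which gives the following comparison.

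\begin{corollary}[Worst Case]\label{worst}
Assume the Gaussian model and fix $\eta>0$. Uniformly over all $s$-sparse $x$, with probability tending to one,
\[
\|x^1-x\|_2^2\le(1+\eta)\,2\sigma^2s\log(d/s).
\]
There are $s$-sparse signals $x$ and a constant $C$ such that, uniformly over $k\ge\log^*d+C$, with probability tending to one,
\[
\|x^k-x\|_2^2\ge\Big(\frac43-\eta\Big)\,2\sigma^2s\log(d/s).
\]
\end{corollary}

Thus the standard method attains the optimal worst-case constant of \cite{SC}, and reweighting to the limit loses it.

\subsection{Proofs}

By scaling we take $\sigma=1$, and we write $\|\cdot\|$ for $\|\cdot\|_2$. Asymptotic notation is uniform in $s,d,a,x$ and $k$. We write $X\lesssim Y$ for $X=O(Y)$, and we assume that $m$ is large. Since $\tau^2\asymp\log m$, every fixed power of $\tau$ is smaller than every positive power of $m$.

Let $T$ be a fixed set of $s$ indices containing the support of $x$. Put $K=\lceil s\tau^{30}\rceil$, $\delta=\tau^{-30}$, and
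\[
z=\Phi^{\top}e,\qquad \xi_i=\tau(|z_i|-\tau),\qquad n(\xi)=\#\{i\notin T:\xi_i>\xi\},\qquad \bar n(\xi)=\sqrt{\frac2\pi}\,\frac s\tau\,e^{-\xi}.
\]

\begin{lemma}\label{event}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] $\Phi$ satisfies the restricted isometry condition with parameters $(2K,\delta)$.
\item[(b)] $\big|\e^2-\|e\|^2\big|\le\tau^{-20}s$.
\item[(c)] $\|z\|_\infty\lesssim\tau$ and $\|z_T\|^2=(1+o(1))s$, and at most $\tau^{-40}s$ indices $i\in T$ have $|z_i|>\sqrt\tau$.
\item[(d)] $n(\xi)=(1+o(1))\bar n(\xi)$ uniformly for $|\xi|\le40\log\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are absolute constants $C_1,C_2>0$ such that the condition with parameters $(2K,\delta)$ holds with probability at least $1-2\exp(-C_1\delta^2m)$ whenever $m\ge C_2\delta^{-2}K\log d$ \cite[Theorem 9.2]{FR}. This gives (a). By Chebyshev's inequality, $\|e\|^2=m+O(\sqrt m\log m)$ with probability tending to one, which gives (b).

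Given such an $e$, the $z_i$ are independent centered Gaussians of variance $1+O(m^{-1/3})$. The three parts of (c) follow from a union bound, Chebyshev's inequality and Markov's inequality. For $|\xi|\le40\log\tau$, the Gaussian tail formula and $de^{-\tau^2/2}=s$ show that $n(\xi)$ is binomial with mean $(1+o(1))\bar n(\xi)\ge\tau^{-42}s$. Apply Chebyshev's inequality on a grid of mesh about $1/\tau$, and use monotonicity between grid points.
\end{proof}

Except in Lemma~\ref{blind}, we work on this event and argue deterministically. For $-4\log\tau\le\xi\le0$ and $j=1,2$, integrating (d) gives
\begin{equation}\label{moments}
\sum_{i\notin T}\big(|z_i|-\tau-\xi/\tau\big)_+^j=(j+o(1))\,\tau^{-j}\,\bar n(\xi).
\end{equation}
Here the indices with $\xi_i>40\log\tau$ contribute only $O(\tau^{-39}s)$, by (c) and (d). Also, $x+h$ is feasible exactly when
\begin{equation}\label{feas}
\|\Phi h\|^2-2\ip zh\le\e^2-\|e\|^2 .
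\end{equation}

The next two lemmas reduce each iteration to coordinatewise thresholding. A reduction to the orthogonal case is also the basis of the analysis in \cite{SC}.

\begin{lemma}\label{cross}
Suppose that $x+h$ is feasible and
\begin{equation}\label{cone}
\|h\|_1\lesssim\tau^2\big(s+\sqrt s\,\|h\|\big).
\end{equation}
Then $g=(\Phi^{\top}\Phi-I)h$ satisfies $|\ip gh|\le\tau^{-20}s$, and $\|g_S\|\le\tau^{-20}\sqrt s$ whenever $|S|\le K$. In particular, at most $\tau^{-34}s$ entries of $g$ exceed $\tau^{-3}$ in magnitude, and
\begin{equation}\label{basic}
\|h\|^2\le2\ip zh+o(s).
\end{equation}
\end{lemma}

\begin{proof}
Put $\|v\|_*=\|v\|+\|v\|_1/\sqrt K$. Split $v$ into blocks of $K$ entries in order of decreasing magnitude, as in \cite{CRT}. The norms of the blocks sum to at most $\|v\|_*$, so Lemma~\ref{event}(a) gives
\[
|\ip{(\Phi^{\top}\Phi-I)v}{v'}|\le\delta\|v\|_*\|v'\|_*\qquad\text{for all }v,v'.
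\]
By \eqref{cone}, $\|h\|_*\le2\|h\|+\sqrt s$, and hence $\|\Phi h\|^2\ge\frac12\|h\|^2-s$. Now \eqref{feas} yields
\[
\|h\|^2\lesssim\tau\|h\|_1+s\lesssim\tau^3(s+\sqrt s\,\|h\|),
\]
so $\|h\|_*\lesssim\tau^3\sqrt s$. Take $v=h$, and take $v'=h$ or $v'=g_S$, noting that $\|g_S\|_*\le2\|g_S\|$. This gives the two bounds on $g$. The last two claims follow from these bounds and \eqref{feas}.
\end{proof}

For the iterates we write
\[
h^k=x^k-x,\qquad g^k=(\Phi^{\top}\Phi-I)h^k,\qquad y^k=x+z-g^k .
\]

\begin{lemma}[Single iteration]\label{single}
Suppose that $0$ is not feasible. There are $\lambda_0,\lambda_1,\ldots\ge0$ such that
\[
x_i^k=\operatorname{sign}(y_i^k)\big(|y_i^k|-t_i^k\big)_+,\qquad t_i^1=\lambda_0,\qquad t_i^{k+1}=\frac{\lambda_k}{|x_i^k|+a},
\]
where a zero denominator means $t^{k+1}_i=\infty$. If $h^k$ satisfies \eqref{cone}, then
\begin{equation}\label{balance}
\sum_{i\in T}\min\big(|y_i^k|,t_i^k\big)^2=\sum_{i\notin T}\big(|y_i^k|^2-(t_i^k)^2\big)_++(1+o(1))s .
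\end{equation}
\end{lemma}

\begin{proof}
Let $c=\Phi^{\top}(u-\Phi x^k)$. Then $c=y^k-x^k=z-g^k-h^k$, and the thresholding formula is the usual optimality condition. If no point on the free coordinates is strictly feasible, then $x^k$ minimizes the residual there, and the formula holds with multiplier zero.

The constraint is active, since otherwise we could shrink $x^k$. So \eqref{feas} is an equality for $h^k$, and
\[
\|c\|^2-\|z-g^k\|^2=\|h^k\|^2-2\ip{z-g^k}{h^k}=\e^2-\|e\|^2+\ip{g^k}{h^k}=o(s).
\]
Now use $|c_i|=\min(|y_i^k|,t_i^k)$, the identity $y_i^k=z_i-g_i^k$ for $i\notin T$, and $\|(z-g^k)_T\|^2=(1+o(1))s$.
\end{proof}

We next locate the first iterate. For $s$ and $m$ proportional to $d$, the error of $(L_1)$ was analyzed by Stojnic \cite{Sto}. We need a version for our regime that also identifies $\lambda_0$.

\begin{lemma}[Standard $\ell_1$-minimization]\label{first}
Let $Q=\sum_i\min(x_i^2,\tau^2)$. Then $\|h^1\|^2=Q+o(s\tau^2)$. If $Q\gtrsim s\tau^2$, then $0$ is not feasible and
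\[
\lambda_0=\tau+\frac{b_1}{\tau},\qquad-4\log\tau\le b_1\le0,\qquad\bar n(b_1)=\Big(\frac12+o(1)\Big)Q .
\]
In that case $h^1$ has $O(s\tau^2)$ nonzero entries and $\|h^1\|_1\lesssim s\tau$.
\end{lemma}

\begin{proof}
The vector $x+z_T$ is feasible by \eqref{feas}, so $\|x^1\|_1\le\|x\|_1+2s$. Hence $\|h^1\|_1\le2\sqrt s\,\|h^1\|+2s$, and Lemma~\ref{cross} applies. If $0$ is feasible, then $h^1=-x$, and \eqref{basic} gives $Q\le\|h^1\|^2\lesssim s$. So assume that $0$ is not feasible.

Let $t=\tau+\xi/\tau$ with $-4\log\tau\le\xi\le0$. If $i\notin T$ and $\max(|z_i|,|y_i^1|)>t$, then $\xi_i>\xi-1$ or $|g_i^1|>\tau^{-3}$. There are $O(\bar n(\xi))=O(s\tau^3)$ such indices, and $g^1$ has norm at most $\tau^{-20}\sqrt s$ on them. So \eqref{moments} remains true with $y_i^1$ in place of $z_i$, and therefore
\[
D(t):=\sum_{i\notin T}\big(|y^1_i|^2-t^2\big)_+=(2+o(1))\,\bar n(\xi).
\]
The function $D$ is nonincreasing on $[0,\infty)$. With $c=y^1-x^1$, identity \eqref{balance} reads
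\[
\|c_T\|^2=D(\lambda_0)+(1+o(1))s .
\]
Note also that $\|h^1_T+c_T\|=\|(z-g^1)_T\|\lesssim\sqrt s$.

If $\lambda_0<\tau-4\log\tau/\tau$, then $D(\lambda_0)\gtrsim s\tau^3$ while $\|c_T\|^2\le s\tau^2$, which is impossible. If $\lambda_0>\tau$, then $\|h^1_{T^c}\|^2\le D(\lambda_0)\lesssim s/\tau$ and $\|c_T\|^2\lesssim s$. Hence $\|h^1\|^2\lesssim s$ and $\sqrt Q\le\|c_T\|+O(\sqrt s)\lesssim\sqrt s$.

In the remaining case $\lambda_0=\tau+b_1/\tau$ with $b_1$ in the stated range. Then $\|c_T\|=\sqrt Q+O(\sqrt s)$, so both $\|h_T^1\|^2$ and $2\bar n(b_1)$ equal $Q+o(s\tau^2)$. Finally $\|h^1_{T^c}\|^2\lesssim\bar n(b_1)/\tau^2\lesssim s$ by \eqref{moments}, and $h^1_{T^c}$ has $O(\bar n(b_1))$ nonzero entries.
\end{proof}

From now on we assume $Q\gtrsim s\tau^2$, as is the case in Theorems~\ref{weak} and~\ref{strong}. To control all iterations at once we use the log-sum objective of \cite{CWB}. Put
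\[
\ell=\log(1+\tau/a),\qquad\varphi(t)=\frac{\log(1+|t|/a)}{\ell},\qquad\Psi(v)=\sum_i\varphi(v_i).
\]
For $a=0$, put $\ell=\infty$ and let $\varphi$ be the indicator of $t\ne0$. In both cases $\varphi$ is subadditive, and it is concave and nondecreasing in $|t|$. Since $\ell\gtrsim\tau^2$, we have $\varphi(1)\ge1-(\log\tau)/\ell=1-o(1)$. Concavity then gives
\begin{equation}\label{phi}
(1-o(1))\min(1,|t|)\le\varphi(t)\le\max(1,|t|/\tau).
\end{equation}
We also use an elementary inequality, obtained by treating entries above and below $b$ separately:
\begin{equation}\label{split}
\|v\|_1\le bY+\sqrt Y\,\|v\|,\qquad\text{where }b>0\text{ and }Y=\sum_i\min(1,|v_i|/b).
\end{equation}

\begin{lemma}\label{potential}
The sequence $\Psi(x^k)$ is nonincreasing, $\Psi(x^k)\le\Psi(x)+O(s\tau^2)$, and every $h^k$ satisfies \eqref{cone}.
\end{lemma}

\begin{proof}
For $a=0$ the supports are nested. For $a>0$, concavity and the feasibility of $x^k$ give
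\[
\ell\big(\Psi(x^{k+1})-\Psi(x^k)\big)\le\sum_i\frac{|x_i^{k+1}|-|x_i^k|}{|x_i^k|+a}\le0 .
\]
By Lemma~\ref{first} and \eqref{phi}, $\Psi(x^1)\le\Psi(x)+\Psi(h^1)\le\Psi(x)+O(s\tau^2)$.

Let $h=h^k$ and $b=1+\|h\|/\sqrt s$. Subadditivity, used as in \cite{GN}, and Jensen's inequality give
\[
\Psi(h_{T^c})\le\Psi(h_T)+O(s\tau^2)\le s\varphi(b)+O(s\tau^2).
\]
Since $\varphi(t)\ge\varphi(b)\min(1,|t|/b)$ and $\varphi(b)\ge\frac12$, we get $\sum_{i\notin T}\min(1,|h_i|/b)\lesssim s\tau^2$. Now \eqref{split} gives \eqref{cone}.
\end{proof}

So Lemma~\ref{cross} and \eqref{balance} apply to every iterate. Let $J$ be the set of indices $i$ for which one of the following holds:
\begin{itemize}
\item $|g_i^k|>\tau^{-3}$ for some $k\le\tau$;
\item $i\in T$ and $|z_i|>\sqrt\tau$;
\item $i\notin T$ and $\xi_i>40\log\tau$.
\end{itemize}
We call the other indices \emph{regular}. By Lemmas~\ref{event} and~\ref{cross}, for every $k$,
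\begin{equation}\label{J}
|J|\le\tau^{-32}s,\qquad\sum_{i\in J}\big(\tau^2+z_i^2+|g_i^k|^2\big)\lesssim\tau^{-30}s .
\end{equation}

We now turn to weak signals. Until the end of the proof of Theorem~\ref{weak}, $x$ is as in that theorem and $B=\|x\|^2=Q\asymp s\tau^2$. Since $\|y_T^k\|^2=(1+o(1))B$, we can rewrite \eqref{balance} as
\begin{equation}\label{fit}
\sum_i\big(|y_i^k|^2-(t_i^k)^2\big)_+=\sum_i\big(2|y_i^k||x_i^k|-|x_i^k|^2\big)=(1+o(1))B .
\end{equation}
The two sums agree term by term, and the $i$th term lies between $|x_i^k|^2$ and $|y_i^k|^2$. Thus $\|x^k\|^2\le(1+o(1))B$ for all $k$, and by \eqref{J} the indices in $J$ contribute $o(s)$.

For $A>0$ and $0<p\le1$, and with $Z$ a standard exponential variable, define
\[
\theta_{A,p}(\zeta)=\frac{p\,\zeta_+}{A+\zeta_+},\qquad F(A,p)=\E\big[2\theta_{A,p}(Z)-\theta_{A,p}(Z)^2\big].
\]
Jensen's inequality gives $\E\theta_{A,p}(Z)\le\theta_{A,p}(1)$. The Cauchy--Schwarz inequality gives $\E\theta_{A,p}(Z)\ge p/\E[Z(A+Z)]$. Hence
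\begin{equation}\label{Fbounds}
\frac p{A+2}\le F(A,p)\le\min\big(1,\,2\theta_{A,p}(1)\big)\le\frac{2p}{A+1}.
\end{equation}

The next lemma is the heart of the argument. It shows that the false entries follow a profile $\theta_{A,p}$, because reweighting preserves this family of fractional linear functions. The number $N_k$ is the count of false entries in units of $B/\tau^2$.

\begin{lemma}[The recursion]\label{profile}
Fix $\eta\in(0,1]$. There are numbers $N_1=(\frac12+o(1))\tau^2$ and $N_k,A_k>0$, $p_k\in(0,1]$ for $2\le k\le k_1$ with the following properties. The index $k_1$ is the smaller of $\lfloor\sqrt{\log\tau}\rfloor$ and the first $k$ with $N_k\le\frac43+\eta$. We have $p_2=1$, $A_2\ge1$, and
\begin{equation}\label{rec}
N_k=N_{k-1}e^{-A_k},\qquad N_kF(A_k,p_k)=1+o(1),\qquad p_k=\frac{A_{k-1}}{A_{k-1}+A_k}\ \ (k\ge3).
\end{equation}
Moreover $\|x^k\|^2\le(2N_k/A_k^2+o(1))B$ for $2\le k\le k_1$. If $N_{k_1}\le\frac43+\eta$, then
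\[
\Psi(x^{k_1})\le\Big(\frac43+\eta+o(1)\Big)\frac B{\tau^2}.
\]
\end{lemma}

\begin{proof}
All iteration indices in this proof are at most $\tau$. Let $R$ be the set of regular $i\notin T$ with $\xi_i>b_1-1$. Regular indices outside $R$ have $|y_i^1|<\lambda_0$, and so $x_i^1=0$; for $i\in T$ this uses $r<1$. Every regular index has $|y_i^k|\le2\tau$. Therefore
\begin{equation}\label{stay}
\text{if }\lambda_k\ge1,\text{ then a regular entry that vanishes in }x^k\text{ vanishes in }x^{k+1}.
\end{equation}
For $i\in R$ we have $|y_i^k|/\tau=1+O(\tau^{-2}\log\tau)$.

Put $\kappa_k=\lambda_k/\tau^2$ and define
\[
\theta_1(\xi)=\frac{(\xi-b_1)_+}{\tau^2},\qquad\theta_{k+1}=\Big(1-\frac{\kappa_k}{\theta_k}\Big)_+,\qquad\omega_k=\max_{i\in R}\Big|\frac{|x_i^k|}\tau-\theta_k(\xi_i)\Big|,
\]
with $\theta_{k+1}=0$ wherever $\theta_k=0$. Then $\omega_1\le\tau^{-4}$. For $\kappa>0$ the map $\theta\mapsto(1-\kappa/\theta)_+$ is $(1/\kappa)$-Lipschitz, so Lemma~\ref{single} gives
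\begin{equation}\label{omega}
\omega_{k+1}\le(\omega_k+a)/\kappa_k+O(\tau^{-2}\log\tau).
\end{equation}
Let $b_k$ be the point where $\theta_k$ becomes positive, and set $N_k=\tau^2\bar n(b_k)/B$. The value of $N_1$ comes from Lemma~\ref{first}. For any nondecreasing $\psi:\R\to[0,1]$ with $\psi(b_1)=0$, applying Lemma~\ref{event}(d) to the level sets of $\psi$ gives
\begin{equation}\label{sum}
\sum_{i\in R}\psi(\xi_i)=(1+o(1))\int\psi(\xi)\,\bar n(\xi)\,d\xi+o(s).
\end{equation}

\emph{Step 1: the second iterate.} Suppose $\lambda_1<1$. Each $i\in R$ with $\xi_i>b_1+3$ then has $t_i^2\le\tau/2$, and contributes at least $\tau^2/2$ to \eqref{fit}. There are $\gtrsim s\tau^2$ such indices, which contradicts $B\lesssim s\tau^2$. Hence $\lambda_1\ge1$.

If $i$ is regular and its entry in the second iterate is nonzero, then $i\in R$ by \eqref{stay}, and Lemma~\ref{single} gives $\lambda_1\le(\xi_i-b_1)_++o(1)$. Since $b_2=b_1+\lambda_1$, this says that
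\begin{equation}\label{supp2}
\xi_i\ge b_2-o(1).
\end{equation}
So the regular support of the second iterate lies in $U=\{i\in R:\xi_i>b_2-1\}$. If $\lambda_1>3\log\tau$, then $|U|\lesssim s/\tau$, and the sum in \eqref{fit} is $O(s\tau)$, a contradiction. Thus $1\le\lambda_1\le3\log\tau$ and $|U|\lesssim N_2s$. Also $\theta_2(b_2+\zeta)=\theta_{A_2,1}(\zeta)$ with $A_2=\lambda_1$, and \eqref{omega} gives $\omega_2\lesssim\tau^{-2}\log\tau$.

For any $k\ge2$ such that the regular support of $x^k$ lies in $U$, equations \eqref{fit} and \eqref{sum} give
\begin{equation}\label{fit2}
(1+o(1))\frac{\tau^2}B\int(2\theta_k-\theta_k^2)\,\bar n\,d\xi+O\big(N_2(\omega_k+\tau^{-2}\log\tau)\big)=1+o(1).
\end{equation}
For $k=2$ the first term is $(1+o(1))N_2F(A_2,1)$, and $F(A_2,1)\gtrsim1/\log\tau$ by \eqref{Fbounds}. The second term is negligible in comparison. So $N_2F(A_2,1)=1+o(1)$ and $N_2\lesssim\log\tau$.

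\emph{Step 2: induction.} We show the following for $2\le k\le k_1$: the regular support of $x^k$ lies in $U$; $\theta_k(b_k+\zeta)=\theta_{A_k,p_k}(\zeta)$; \eqref{rec} holds; and
\[
\omega_k\le(\log\tau)^{2k}\tau^{-2}\le1/\tau .
\]
Assume this up to some $k<k_1$. Then $\frac43<N_k\le N_2\lesssim\log\tau$.

By concavity and \eqref{Fbounds}, $\theta_k(b_k+\frac1{10})\ge\frac1{20}F(A_k,p_k)\ge1/(40N_k)$. So every $i\in R$ with $\xi_i>b_k+\frac1{10}$ has $|x_i^k|/\tau\ge1/(50N_k)$. There are $(e^{-1/10}+o(1))N_kB/\tau^2$ such indices. If $\kappa_k\le1/(1000N_k)$, they all have $t_i^{k+1}\le\tau/20$, and together they contribute at least $0.9N_kB\ge1.2B$ to \eqref{fit}. This is impossible, so
\begin{equation}\label{kappa}
\kappa_k\ge\frac1{1000N_k}\gtrsim\frac1{\log\tau}.
\end{equation}
Now \eqref{stay} keeps the regular support inside $U$, and \eqref{omega} gives the bound on $\omega_{k+1}$.

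The second term of \eqref{fit2} at step $k+1$ is $O(\tau^{-1}\log\tau)$. Hence $\theta_{k+1}$ is not identically zero, which means that $\kappa_k<p_k$. For $\zeta>0$,
\[
1-\frac{\kappa_k(A_k+\zeta)}{p_k\zeta}=p_{k+1}\frac{\zeta-A_{k+1}}\zeta,\qquad\text{where }\ p_{k+1}=1-\frac{\kappa_k}{p_k},\quad A_{k+1}=A_k\frac{1-p_{k+1}}{p_{k+1}} .
\]
So $b_{k+1}=b_k+A_{k+1}$ and $\theta_{k+1}(b_{k+1}+\zeta)=\theta_{A_{k+1},p_{k+1}}(\zeta)$. Together with \eqref{fit2}, this gives \eqref{rec} at step $k+1$. The error terms in \eqref{fit2} do not accumulate with $k$, so the induction is complete.

Applying \eqref{sum} to $\psi=\theta_k^2$, and using \eqref{J} and the bound on $\omega_k$, we get
\[
\|x^k\|^2=\big(N_k\E\,\theta_{A_k,p_k}(Z)^2+o(1)\big)B\le\big(2N_k/A_k^2+o(1)\big)B .
\]

\emph{Step 3: the last support.} Suppose $N_{k_1}\le\frac43+\eta$. We claim that every regular $i$ with $x_i^{k_1}\ne0$ has $\xi_i\ge b_{k_1}-o(1)$. For $k_1=2$ this is \eqref{supp2}, so let $k=k_1-1\ge2$. By Lemma~\ref{single} and \eqref{kappa}, such an $i$ has $\theta_k(\xi_i)\ge\kappa_k-2/\tau>0$. We have $\theta_k(b_{k+1})=\kappa_k$, and $\theta_k=\kappa_k/(1-\theta_{k+1})$ to the right of $b_{k+1}$. Therefore
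\[
\theta_k(b_{k+1}+1)-\kappa_k\ge\kappa_k\,\theta_{k+1}(b_{k+1}+1)\ge\tfrac12\kappa_kF(A_{k+1},p_{k+1})\gtrsim1/\log\tau .
\]
By concavity, the slope of $\theta_k$ on $(b_k,b_{k+1})$ is at least as large. So $\xi_i\ge b_{k+1}-O(\tau^{-1}\log\tau)$, which proves the claim.

Thus $x^{k_1}$ has at most $(N_{k_1}+o(1))B/\tau^2$ regular nonzero entries, each of magnitude at most $(1+o(1))\tau$. The bound on $\Psi(x^{k_1})$ follows from \eqref{phi} and \eqref{J}.
\end{proof}

\begin{lemma}[Number of iterations]\label{count}
There is a constant $C=C(\eta)$ such that, in Lemma~\ref{profile}, $k_1\le\log^*d+C$ and $N_{k_1}\le\frac43+\eta$. Moreover, for $2\le k\le\log^*d-C$ we have $k\le k_1$ and $2N_k/A_k^2\le\eta/2$.
\end{lemma}

\begin{proof}
By \eqref{Fbounds} and \eqref{rec}, for $2\le k\le k_1$ we have $N_k\ge\frac12$, and
\begin{equation}\label{AN}
A_k/3\le N_k\le4(A_k+2)\qquad\text{whenever }p_k\ge\tfrac12 .
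\end{equation}
Let $M=e^{11}$. We claim that as long as $N_k\ge M$ and $k<k_1$,
\begin{equation}\label{logs}
p_{k+1}\ge\tfrac12\qquad\text{and}\qquad\tfrac16\log N_k\le N_{k+1}\le5\log N_k .
\end{equation}
First, $A_{k+1}=\log(N_k/N_{k+1})\le\log(2N_k)$. We have $p_2=1$. For $k\ge2$, induction and \eqref{AN} give $A_k\ge N_k/5\ge A_{k+1}$, so $p_{k+1}\ge\frac12$. Next, \eqref{AN} gives $N_{k+1}\le4(\log(2N_k)+2)\le5\log N_k$. It follows that $A_{k+1}\ge\frac12\log N_k$, and \eqref{AN} gives the lower bound in \eqref{logs}.

From \eqref{logs} we get $N_{k+1}/10\le\log(N_k/10)$ and $12N_{k+1}\ge\log(12N_k)$. Recall that $N_1\asymp\log d$, and note that $\log^*d=o(\sqrt{\log\tau})$. The first inequality shows that $N_k<M$ for some $k\le\log^*d+1$. The second shows that $N_k\ge\max(M,100/\eta)$ for all $k\le\log^*d-C$, if $C$ is large. For these $k\ge2$ we have $A_k\ge N_k/5$, and so $2N_k/A_k^2\le50/N_k\le\eta/2$.

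It remains to go from $M$ down to $\frac43+\eta$. The function $F(A,p)$ increases with $p$, and $F(A,\frac12)\to\frac34$ as $A\to0$. Choose $A_*\in(0,1]$ so that $F(A,\frac12)>\frac34-\frac\eta4$ for all $A\le A_*$. Let $3\le k<k_1$. Then $N_k>\frac43+\eta$, and so $F(A_k,p_k)\le\frac34-\frac\eta4$. Hence either $A_k>A_*$, or else $p_k<\frac12$, in which case $A_k>A_{k-1}$ by \eqref{rec}. Since $A_2\ge1$, induction gives $A_k\ge A_*$ for all $2\le k<k_1$. So $N_k$ falls by a factor $e^{-A_*}$ at each such step, and it reaches $\frac43+\eta$ within $11/A_*+1$ further steps.
\end{proof}

The last lemma says that the iterates do not find a weak signal. Its proof is the standard change of measure behind lower bounds for support recovery.

\begin{lemma}\label{blind}
We have $\ip x{x^k}/B\to0$ in probability, uniformly in $k$.
\end{lemma}

\begin{proof}
Let $S=\{i:|x_i^k|>1\}$ if this set has at most $K$ elements, and let $S=\emptyset$ otherwise. On the event of Lemma~\ref{event} the first case occurs, by Lemma~\ref{potential} and \eqref{phi}. There
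\[
|\ip x{x^k}|\le\|x_S\|\,\|x^k\|+\|x\|_1\le2\sqrt B\,\|x_S\|+o(B).
\]
By Markov's inequality, it suffices to show that $\PP(i\in S)=o(1)$ uniformly over $i\in T$.

Let $\PP'$ be the law of $(\Phi,u)$ when $x_i$ is replaced by $0$. Under $\PP'$ the columns indexed by $T^c\cup\{i\}$ are exchangeable, and the algorithm commutes with permutations of the columns. Hence
\[
\PP'(i\in S)\le\frac K{d-s+1}\lesssim\tau^{30}e^{-\tau^2/2}.
\]
Let $\Phi_i$ be the $i$th column. Under $\PP$, the log-likelihood ratio $\log(d\PP/d\PP')$ equals $x_iz_i+\frac12x_i^2\|\Phi_i\|^2$. This is at most $(1+r^2)\tau^2/4$ with probability $1-o(1)$. Therefore
\[
\PP(i\in S)\le e^{(1+r^2)\tau^2/4}\,\PP'(i\in S)+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
We may assume $\eta\le1$. By Lemma~\ref{blind}, $\|h^k\|^2=B+\|x^k\|^2+o(B)$ in probability. Part (i) now follows from Lemma~\ref{first} for $k=1$, and from Lemmas~\ref{profile} and~\ref{count} for $k\ge2$. The upper bound in (ii) follows from $\|x^k\|^2\le(1+o(1))B$.

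For the lower bound, apply Lemmas~\ref{profile} and~\ref{count} with some $\eta'\in(0,1]$ in place of $\eta$, and put $N=\frac43+\eta'$. Let $k\ge k_1$. By Lemma~\ref{potential} and \eqref{phi},
\[
\sum_i\min(1,|x_i^k|)\le(N+o(1))B/\tau^2 .
\]
So \eqref{split} with $b=1$ gives $\tau\|x^k\|_1\le\sqrt{NB}\,\|x^k\|+o(B)$.

By \eqref{moments} and Lemma~\ref{event}(c), $\sum_i(|x_i+z_i|-\tau)_+^2=o(s)$. By Lemma~\ref{cross}, $\ip{g^k}{x^k}=\ip{g^k}{h^k}+\ip{g^k}{x}=o(B)$. Hence $\ip{y^k}{x^k}\le\tau\|x^k\|_1+o(B)$. With $X=\|x^k\|/\sqrt B$, identity \eqref{fit} now yields
\[
1\le2\sqrt N\,X-X^2+o(1),\qquad\text{so}\qquad X\ge\sqrt N-\sqrt{N-1}-o(1).
\]
As $\eta'\to0$, the number $\sqrt N-\sqrt{N-1}$ tends to $1/\sqrt3$. Choosing $\eta'$ small in terms of $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
Here $Q=s\tau^2$, so the claim about $x^1$ is Lemma~\ref{first}. We first show that one reweighting removes almost all false entries. We then show that the bound on $\Psi$ keeps every later iterate close to $x$.

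Let $\nu=\min(1,(r-1)/2)$. Every regular $i\in T$ has $|x_i^1|\ge|y_i^1|-\tau\ge\nu\tau$. So any $i\in T$ with $|x^1_i|<\nu\tau$ lies in $J$. It also has $|y_i^1|\le2\tau$, and hence $|y_i^k|\le2\tau+|g_i^1|+|g_i^k|$. By \eqref{J}, such indices contribute $o(s)$ to the left side of \eqref{balance}. For $k=2$ that side is therefore at most $s\lambda_1^2/(\nu\tau)^2+o(s)$, while the right side is at least $(1-o(1))s$. Thus $\lambda_1\gtrsim\tau$.

A regular $i\notin T$ has $|x_i^1|\lesssim\tau^{-1}\log\tau$. Its next threshold is then $\gtrsim\tau^2/\log\tau$, which exceeds $2\tau$. So the second iterate is supported on $T\cup J$. Its error $h$ satisfies $\|h\|\lesssim\sqrt s$, by \eqref{basic} and \eqref{J}. For $i\in T$, concavity gives $\varphi(x_i+h_i)-\varphi(x_i)\le|h_i|/(\tau\ell)$. Since $\ell\gtrsim\tau^2$, Lemma~\ref{potential} and \eqref{phi} give, for all $k\ge2$,
\begin{equation}\label{level}
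\Psi(x^k)-\Psi(x)\le|J|+\|h_J\|_1+\frac{\|h_T\|_1}{\tau\ell}=o(s/\tau^2).
\end{equation}

Now fix any $k\ge2$, and write $h=h^k$, $H_1=\|h_T\|$ and $H_2=\|h_{T^c}\|$. Fix $\beta\in(0,1)$ small enough that $q=1/((1-\beta)r)<1$. Let $i\in T$. If $|x_i^k|\ge\beta|x_i|$, then
\[
\varphi(x_i)-\varphi(x_i^k)\le\frac{|h_i|}{\beta\tau\ell}.
\]
Otherwise $|h_i|\ge(1-\beta)|x_i|$, and concavity gives
\[
\varphi(x_i)\le\varphi(r\tau)\frac{x_i^2}{(r\tau)^2}\le(q^2+o(1))\frac{h_i^2}{\tau^2}.
\]
Summing over $T$, and using \eqref{phi} and \eqref{level}, we obtain
\[
W:=\tau^2\sum_{i\notin T}\min(1,|h_i|)\le(q^2+o(1))H_1^2+o(s).
\]
By \eqref{moments} and \eqref{split},
\[
2\ip z{h_{T^c}}\le2\tau\|h_{T^c}\|_1+o(\sqrt s)H_2\le\frac{2W}\tau+2\sqrt W\,H_2+o(\sqrt s)H_2 .
\]
Insert this into \eqref{basic} and use $2\sqrt W\,H_2\le W/q+qH_2^2$. The result is
\[
(1-q-o(1))\|h\|^2\le(2+o(1))\sqrt s\,\|h\|+o(s).
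\]
Hence $\|h\|\le(2/(1-q)+o(1))\sqrt s$, uniformly in $k$. Since $2/(1-q)\to2r/(r-1)$ as $\beta\to0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{worst}]
The first bound is Lemma~\ref{first} with $Q\le s\tau^2$. For the second, apply Theorem~\ref{weak}(ii) with $\eta/2$ to a signal with entries $\pm r\tau$, where $r<1$ is close enough to $1$.
\end{proof}

\section{Convergence and the Limiting Constant}

Theorem~\ref{weak} places the limiting loss between $4/3$ and $2$, and we have not determined its exact value. The proof stops following the iterates once $N_k$ reaches $4/3+\eta$, but the recursion \eqref{rec} can be continued. With the $o(1)$ term dropped, it maps $(A,p)$ to the solution $(A',p')$ of
\[
p'=\frac A{A+A'},\qquad e^{-A'}F(A',p')=F(A,p).
\]
If $A_k\to0$ and $p_k\to p$, the corresponding loss is $2/(2-p)$. A rough numerical evaluation from $(A,p)=(1000,1)$ suggests that $p$ is near $0.65$, which would give a loss slightly below $1.5$. This is only an indication and is not proved. We also do not know whether the loss converges as $d\to\infty$, since it may depend on where the iterated logarithms of $d$ fall.

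Our results are asymptotic and do not describe small experiments such as those with $d=256$ in \cite{Nee}. They also leave open signals with entries on both sides of $\sigma\tau$, and stability parameters that vary with $k$ or are comparable to $\sigma$. For the two classes of signals treated here, they favor stopping early. One reweighting already brings the squared error of strong signals down to $O(\sigma^2s)$, and it does asymptotically no harm to weak ones.

\end{document}
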